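# Federated $\mathcal X$-Armed Bandit without a Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the federated $\mathcal X$-armed bandit problem of Li, Song, Honorio and Lin, $M$ heterogeneous clients maximize the average of their objectives over $T$ steps. The known regret bound needs a weakly Lipschitz objective, and those authors asked whether local smoothness without a metric is enough. We show that even less suffices: along one branch of the hierarchical partition, a constant fraction of each node should be near-optimal. Under this condition our algorithm, `Fed-LNE`, has regret $O(M+(MT)^{\frac{d+1}{d+2}})$ and uses $O(\log\log T)$ communication rounds for every $M$. The exponent $d$ is at most the usual near-optimality dimension and can be smaller. On a standard oscillating benchmark, the guarantee improves from $(MT)^{5/7}$ to $M+\sqrt{MT}$. We prove matching lower bounds for the regret and for the number of rounds.

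## 1 Introduction

Federated $\mathcal X$-armed bandits model sequential optimization over a large domain when the data are held by different clients. Each client evaluates only its own objective, performance is measured on the average objective, and communication is expensive. Li et al. (2022) introduced the problem and the algorithm `Fed-PNE`. Take a $k$-ary partition whose nodes shrink at rate $\rho$, and put $D=\log_{1/\rho}k$. For a weakly Lipschitz objective of near-optimality dimension $d$, their main theorem gives
$$\mathbb E[R(T)]=O\Big(M^{1+D/2}+(MT)^{\frac{d+1}{d+2}}(\log MT)^{\frac1{d+2}}\Big)\tag{1}$$
with $O(\log MT)$ rounds, each involving all clients.

Weak Lipschitzness guarantees that the children of a good node are good, so they can be sampled heavily without feedback. A learner with immediate feedback can do without it, and needs only *local smoothness without a metric* (Grill et al., 2015; Shang et al., 2019). Under that assumption a good node may have very bad children, and a federated learner finds this out only at the next round. Li et al. left the federated case open for this reason. The later federated and batched algorithms known to us also keep a Lipschitz-type assumption (Appendix A).

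**Table 1.** Upper bounds, up to constants, with $n=MT$ and $\alpha=\frac{d+1}{d+2}$. The first two rows have one client.

| Algorithm | Smoothness | Total regret | Rounds |
|---|---|---|---|
| `HCT` (Azar et al., 2014; Shang et al., 2019) | local, no metric | $T^\alpha(\log T)^{1-\alpha}$ | sequential |
| `CA-BLiN` (Feng, 2026) | Lipschitz | $T^\alpha(\log T)^{1-\alpha}\log\log T$ | $\log\log T$ |
| `Fed-PNE` (Li et al., 2022) | weakly Lipschitz | $M^{1+D/2}+n^\alpha(\log n)^{1-\alpha}$ | $\log n$ |
| `Fed-LNE` (this work) | fractional, no metric | $M+n^\alpha$ | $\log\log T$ |

This paper makes three contributions.

- **A weaker assumption and a smaller exponent.** We answer the open question positively, under an assumption that constrains only a fraction of each node on one branch (Section 2). This can improve the leading term of (1) polynomially, even for objectives to which (1) applies (Section 4).
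- **A new algorithm.** `Fed-LNE` tests arms *below* the current depth, at geometrically decreasing precision, so bad arms are removed before they become expensive. It also reduces the first term of (1) to $M$, removes the logarithm, and needs exponentially fewer rounds (Theorem 3.1).
- **Matching lower bounds.** The regret is minimax optimal up to a constant. The number of rounds is of optimal order at every regret level, even against clients that adapt locally and choose when to communicate (Theorem 3.2).

## 2 Preliminaries

We write $[N]=\{1,\dots,N\}$, $x_+=\max\{x,0\}$ and $n=MT$. Logarithms are natural unless a base is shown, and $\log^*$ is the iterated logarithm.

### 2.1 Problem Formulation and Performance Measure

Client $m\in[M]$ has a measurable objective $f_m:\mathcal X\to[0,1]$. At step $t\in[T]$ it plays $x_{m,t}$ and receives a reward in $[0,1]$. Given the past and the current actions, the rewards are independent with means $f_m(x_{m,t})$.

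The global objective is $f=\frac1M\sum_mf_m$. With $f^*=\sup f$ and the gap $\Delta(x)=f^*-f(x)$, the regret is
$$R(T)=\sum_{t=1}^T\sum_{m=1}^M\Delta(x_{m,t}).$$
Nothing else is assumed about the individual $f_m$.

### 2.2 Hierarchical Partitioning

We are given an infinite tree of subsets of $\mathcal X$ with root $\mathcal X$. Each node is partitioned into at most $k$ children, where $k\ge2$. Let $\mathcal P_h$ be the set of nodes of depth $h$. A node counts as its own descendant.

Each node $v$ carries a known probability distribution $\pi_v$ on $v$. Examples are the uniform distribution and the point mass at a representative.

### 2.3 Communication Model

The server or any client may call a *round* before the first step or at the end of any step. In a round the server exchanges messages with all clients. Between rounds a client observes only its own rewards. Li et al. count each client's exchange separately, so their figure is $M$ times ours.

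In our algorithm, clients upload only sums of rewards. Our lower bounds allow arbitrary messages and shared randomness.

### 2.4 Definitions and Assumptions

Fix $\nu>0$ and $\rho\in(0,1)$.

**Assumption 1 (Fractional local smoothness).** There are $p\in(0,1]$ and a branch $v_0^*\supseteq v_1^*\supseteq\cdots$, with $v_h^*\in\mathcal P_h$, such that
$$\pi_{v_h^*}\{x:\Delta(x)\le\nu\rho^h\}\ge p\qquad\text{for all }h\ge0.$$

**Assumption 2 (Near-optimal mass).** There are $C\ge1$ and $d\ge0$ such that
$$\sum_{v\in\mathcal P_h}\pi_v\{x:\Delta(x)\le3\nu\rho^h\}\le C\rho^{-dh}\qquad\text{for all }h\ge0.$$

**Remark 2.1.** Grill et al. (2015) require $\Delta\le\nu\rho^h$ on the whole depth-$h$ node containing a maximizer. This gives Assumption 1 with $p=1$.

Their dimension bounds the number $\mathcal N_h$ of depth-$h$ nodes with $\inf_v\Delta\le2\nu\rho^h$. Fix an integer $s$ with $2\rho^{-s}\ge3$. For $h\ge s$, the sum in Assumption 2 is at most $k^s\mathcal N_{h-s}$. Hence $\mathcal N_h=O(\rho^{-dh})$ gives Assumption 2 with the same $d$.

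**Remark 2.2.** The setting of (1) is also covered. Let $\pi_v$ be the point mass at the representative of $v$, and let $\nu$ be the constant $\nu_1$ of Li et al. Their weak Lipschitz inequality, applied at a maximizer, gives Assumption 1. They use their covering assumption as a bound $C\rho^{-dh}$ on the number of depth-$h$ representatives with gap at most $6\nu_1\rho^h$. That bound implies Assumption 2.

## 3 Algorithm and Analysis

Testing an arm to precision $\rho^h$ takes about $\rho^{-2h}$ pulls. This is affordable only if the arm is already known to be fairly good, and under our assumptions its ancestors tell us nothing about that. Each arm must therefore pass a sequence of tests of increasing precision. To save rounds, we run these sequences for all depths at once.

### 3.1 The `Fed-LNE` Algorithm

Federated Look-ahead Node Elimination takes as input the partition, the distributions $\pi_v$, the numbers $\nu,\rho,M,T$, and a trade-off parameter $\Gamma\in[2,T]$. The default is $\Gamma=2$. It does not use $p$, $C$ or $d$. Define
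$$\beta=2k,\qquad\kappa=3+\log_{1/\rho}(2k^2),\qquad\lambda=1-\frac1{4\kappa},\qquad\omega=\frac{\min\{\nu,1\}}5,$$
and, for $j\ge0$,
$$G_j=T^{3\lambda^j},\qquad S_j=\lceil\log_{1/\rho}G_j\rceil,\qquad L_j=8kS_j^2,\qquad n_j=\max\{1,n/G_j\}.$$
There are $J=\min\{j:G_j\le\Gamma\}$ phases. Phase $j$ has nominal budget $n_j$, descends at most $S_j$ levels, and uses confidence parameter $L_j$.

For every node $v$ and every $i\ge1$, the server has an independent draw $x_{v,i}\sim\pi_v$, generated when first needed. We call $a=(v,i)$ a *probe* of $v$, and write $f(a)$ and $\Delta(a)$ for the value and gap of $x_{v,i}$.

**Algorithm 1: `Evaluate`.** The input is a finite set of probes, a number of pulls for each, and a filler arm.

1. The server lists the requested pulls and appends fewer than $M$ filler pulls, so that the list splits into blocks of size $M$.
2. Each block is assigned to the clients by an independent, uniformly random bijection.
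3. The clients play one block per step. At the end, each reports its reward sum for every probe it played.
4. The server computes the empirical mean $\hat f(a)$ of each probe from this call alone.

**Algorithm 2: `Select`$(\mathcal B,w,L)$.**

1. Put $\mathcal B_1=\mathcal B$, $q_1=L$ and $q_{r+1}=2^{q_r}$.
2. For $r=1,2,\dots$, as long as $|\mathcal B_r|>1$: `Evaluate` the probes of $\mathcal B_r$ with $t_r=\lceil8\cdot4^rq_r/w^2\rceil$ pulls each. Let $\mathcal B_{r+1}$ consist of the $\lceil|\mathcal B|/q_{r+1}^2\rceil$ probes with the largest empirical means.
3. Return the remaining probe.

**Algorithm 3: `Fed-LNE`, server.** Start with depth $h_0=0$, active set $\mathcal K_0=\{\mathcal X\}$, threshold $\theta_0=0$ and an arbitrary arm $z_0$. For $j=1,\dots,J$, perform the following steps with $z_{j-1}$ as the filler.

1. **Descend.** Let $s_j$ be the largest $s\in\{0,\dots,S_j\}$ with $|\mathcal K_{j-1}|\rho^{-2h_{j-1}-\kappa s}\le n_j$. Put $h_j=h_{j-1}+s_j$.
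2. **Form pools.** For $s\ge0$, let $\mathcal A_{j,s}$ be the set of probes $(v,i)$, not yet discarded, such that $i\le L_j$ and $v\in\mathcal P_{h_j+s}$ descends from a node of $\mathcal K_{j-1}$. Put $w_{j,s}=\omega\rho^{h_j}\beta^s$. If $\mathcal A_{j,0}=\emptyset$, set $(\mathcal K_j,\theta_j,z_j)=(\emptyset,\theta_{j-1},z_{j-1})$ and end the phase.
3. **Select.** Let $y_j=$ `Select`$(\mathcal A_{j,0},w_{j,0},L_j)$.
4. **Test.** In one call of `Evaluate`, for every $s$ with $w_{j,s}<1$, pull each probe of $\mathcal A_{j,s}$ exactly $\lceil(s+1)L_j/w_{j,s}^2\rceil$ times. Denote the empirical means by $\hat f_j$.
5. **Update.** Put $\theta_j=\max\{\theta_{j-1},\hat f_j(y_j)-w_{j,0}\}$. Let $z_j$ be the arm of $y_j$ if $\theta_j>\theta_{j-1}$, and $z_j=z_{j-1}$ otherwise.
6. **Eliminate.** Discard each tested $a\in\mathcal A_{j,s}$ with
$$\hat f_j(a)+w_{j,s}+\nu\rho^{h_j+s}<\theta_j.\tag{2}$$
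Let $\mathcal K_j$ be the set of nodes that have a surviving probe in $\mathcal A_{j,0}$.

After phase $J$, all clients play $z_J$. The procedure stops whenever step $T$ is completed.

Step 1 is well defined because $s=0$ is always admissible. Indeed $|\mathcal K_0|=1\le n_1$, and inductively
$$|\mathcal K_j|\rho^{-2h_j}\le|\mathcal K_{j-1}|\rho^{-2h_{j-1}}(k\rho^{-2})^{s_j}\le n_j\le n_{j+1}.$$

**Remark 3.1.** The pools with $s\ge1$ are the look-ahead. A probe that survives $s$ levels below depth $h$ typically has gap $O(\beta^s\rho^h)$, and this replaces weak Lipschitzness. Going down one level multiplies the number of probes by at most $k$ and divides the regret per probe by about $\beta=2k$. The whole look-ahead therefore costs only a constant factor.

### 3.2 Theoretical Analysis

**Theorem 3.1.** *Suppose Assumptions 1 and 2 hold. For all $M\ge1$ and $2\le\Gamma\le T$, `Fed-LNE` satisfies*
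$$\mathbb E[R(T)]\le C_1\Big(M+\Gamma\,(MT)^{\frac{d+1}{d+2}}\Big),$$
*and on every run it uses at most*
$$C_2\Big(1+\log\frac{\log T}{\log\Gamma}\Big)$$
*rounds. The constants depend only on $k,\nu,\rho,p,C,d$. In particular, $\Gamma=2$ gives regret $O(M+(MT)^{\frac{d+1}{d+2}})$ with $O(\log\log T)$ rounds.*

**Remark 3.2.** The proof is in Appendices B and C.1. The per-client rate $M^{-\frac1{d+2}}T^{\frac{d+1}{d+2}}$ now holds for all $M\le T^{d+1}$. Up to logarithms, (1) gives this rate only when $M^{1+D(d+2)/2}\le T^{d+1}$.

### 3.3 Lower Bounds

The lower bounds hold on a much smaller class. Let $\mathcal X=[k]^{\mathbb N}$, and let the depth-$h$ nodes be the sets of sequences with a given prefix of length $h$. Let $\mathcal F$ consist of the instances with Bernoulli rewards such that, for every $h$:

- each $f_m$ varies by at most $\nu\rho^h$ on each depth-$h$ node;
- at most $C\rho^{-dh}$ depth-$h$ nodes contain a point of gap at most $6\nu\rho^h$.

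These instances satisfy Assumptions 1 and 2 with $p=1$. They also satisfy the assumptions of Li et al. for the dissimilarity $\ell(x,y)=\nu\rho^{|x\wedge y|}$, where $|x\wedge y|$ is the length of the common prefix.

**Theorem 3.2.** *Fix $k,\nu,\rho$ and $d\in[0,D]$. There are constants $C_0,c,c'>0$ such that the following hold whenever $C\ge C_0$.*

*(a) For all $M$ and $T$, every algorithm has $\mathbb E[R(T)]\ge c\,(M+(MT)^{\frac{d+1}{d+2}})$ on some instance in $\mathcal F$.*

*(b) Let $M\ge2$ and $2\le\Gamma\le T$. If an algorithm has $\mathbb E[R(T)]\le\Gamma(MT)^{\frac{d+1}{d+2}}$ on all of $\mathcal F$, then on some instance in $\mathcal F$ its expected number of rounds is at least*
$$c\log\frac{\log T}{\log\Gamma}-c'.$$

**Remark 3.3.** For $2\le M\le T^{d+1}$, minimax regret therefore takes $\Theta(\log\log T)$ rounds. For larger $M$, use Theorem 3.1 with $\Gamma=\min\{T,2+(M/T^{d+1})^{1/(d+2)}\}$. Part (b) again matches its number of rounds, up to a constant factor and an additive constant. Thus replacing Lipschitz continuity by Assumption 1 changes neither the optimal regret nor the optimal number of rounds, beyond constants.

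## 4 A Benchmark Example

Take $\mathcal X=[0,1)$ with the dyadic partition and uniform distributions $\pi_v$. Let $\sigma:\mathbb R\to[0,1]$ be measurable and $1$-periodic, with $\sigma=0$ on $[0,\frac12]$ and $\sigma(\frac34)=1$. For an unknown $x^*$, put $u=|x-x^*|$ and
$$f(x)=1-u^2-\sigma(\log_2u)(\sqrt u-u^2),\qquad f(x^*)=1.$$
This family contains the "difficult function" of Grill et al. (2015), up to an additive constant. When $\sigma$ is Lipschitz, $f$ is $\frac12$-Hölder, so (1) applies.

**Proposition 4.1.** *For every $(\nu,\rho)$ with which $f$ is locally smooth in the sense of Grill et al., its near-optimality dimension is at least $3/2$. However, Assumptions 1 and 2 hold with $\nu=1$, $\rho=1/4$, $p=1/10$, $C=4$ and $d=0$.*

**Proof.** On one side of $x^*$, the depth-$h$ node containing $x^*$ includes all points with $u<2^{-h-1}$. The point with $u=2^{-h-5/4}$ has gap $\sqrt u$, so local smoothness forces $\rho\ge2^{-1/2}$. The set $\{\Delta\le2\nu\rho^h\}$ has length $\Omega(\rho^{h/2})$. It therefore meets $\Omega(2^h\rho^{h/2})$ nodes, and $2^h\rho^{h/2}\ge\rho^{-3h/2}$.

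The points of the same node with $2^{-h-2}\le u\le2^{-h-3/2}$ have gap $u^2\le4^{-h}$. They fill a fraction at least $(\sqrt2-1)/4>1/10$ of it. Finally, $\Delta\ge u^2$ everywhere, so the sum in Assumption 2 is at most $2^h\cdot2\sqrt3\cdot2^{-h}<4$. $\square$

On this family and partition, bounds based on the usual dimension have exponent at least $5/7$. Theorem 3.1 gives $O(M+\sqrt{MT})$. The improvement is already present for $M=1$.

## 5 Discussions and Conclusions

Federated $\mathcal X$-armed bandits can be solved with optimal regret and an optimal order of rounds without any continuity assumption. Like `Fed-PNE`, our algorithm needs $\nu$ and $\rho$. We have not optimized constants or run experiments.

We bound rounds, and make no claim about message length. The look-ahead can make messages polynomial in $T$ even when $d=0$. The number of bits needed under Assumption 1 remains open.

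# Appendix

## A Additional Related Works

**Federated bandits.** Phased node elimination, including the form of rule (2), is due to Li et al. (2022). Li et al. (2023) and Arabzadeh et al. (2024) study personalized objectives under weak Lipschitzness, with logarithmically many rounds. Estimating a global mean from sampled clients is standard; see Shi and Shen (2021). Karpov and Zhang (2022, 2023) prove round lower bounds against locally adaptive agents, for heterogeneous best-arm identification and for finite-armed regret.

**Batched bandits.** Doubly logarithmic schedules, and lower bounds built on time windows, appear in Perchet et al. (2016) and Gao et al. (2019). Feng et al. (2021) brought them to Lipschitz bandits, and Lyu and Huang (2026) added memory constraints. Feng (2026) chooses the next depth from the number of survivors, as our Step 1 does.

Theorem 3.2(a) is a routine variant of known bounds (Bubeck et al., 2011; Feng et al., 2021). Part (b) must also handle clients that learn between rounds. For this it uses the rectangle argument from communication complexity.

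**$\mathcal X$-armed bandits.** Slivkins (2011) and Bull (2015) use other conditions on the values of $f$ inside nodes, for a single sequential learner. Potfer and Perchet (2026) refine Lipschitz bounds through level sets. Drawing a finite sample of arms comes from infinitely-armed bandits (Wang et al., 2008).

**Selection and confidence levels.** `Select` is a form of median elimination (Even-Dar et al., 2006) with the aggressive schedule of Agarwal et al. (2017) and Jin et al. (2019). We also need to bound its regret. Relaxing confidence levels near the horizon follows Audibert and Bubeck (2009).

## B Notations and Useful Lemmas

### B.1 Notations

The symbol $\lesssim$ hides constants depending only on $k,\nu,\rho,p,C,d$. Gaps are nonnegative, so we may analyze a run that completes all $J$ phases, even past step $T$, and then plays $z_J$ for $T$ more steps. We regard all probes as drawn at the start.

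- $\varepsilon=\max\{n^{-1/(d+2)},T^{-2}\}$ is the target accuracy. It satisfies $\varepsilon<1$, $n\varepsilon^{d+2}\ge1$ and $\varepsilon G_0^{2/3}\ge1$.
- $\xi_j(a)=\hat f_j(a)-f(a)$ for a probe tested in Step 4 of phase $j$.
- A probe of $v_h^*$ is *safe* if its gap is at most $\nu\rho^h$.
- $Y_j=(f^*-\theta_j)_++\rho^{h_j}$. On every run $Y_j$ is nonincreasing, and $1\le Y_0\le2$.

Since $\lambda\ge11/12$,
$$G_{j-1}^{2/3}\le G_j^{3/4},\qquad S_j\le S_{j-1}\le2S_j,\qquad16\le L_j\le L_{j-1}\le4L_j.\tag{3}$$
For each fixed $\eta>0$,
$$L_j\lesssim G_j^\eta,\qquad e^{-\eta L_j}\lesssim G_j^{-2},\qquad\sum_{j=0}^JG_j^{-\eta}\lesssim1.\tag{4}$$
The last bound holds because $G_{J-1-i}\ge2^{\lambda^{-i}}$.

We have $|\mathcal A_{j,s}|\le L_j|\mathcal K_{j-1}|k^{s_j+s}$ and $k\beta\rho^{-2}\le\rho^{-\kappa}$. Hence Step 1 gives, on every run,
$$\rho^{-2h_j}\beta^{s_j}|\mathcal A_{j,s}|\le L_jn_jk^s.\tag{5}$$

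Finally, choose a constant $c_1$ with $6CL_j\le c_1G_j^{1/6}$ for all $j$, and put
$$A=\max\{1,(c_1\rho^{-\kappa})^{1/2}\},\qquad I_j=\{h\ge0:\varepsilon\rho^{S_j}\le\rho^h\le A\varepsilon G_j^{2/3}\}.$$
The set of depths $I_j$ is deterministic, and $|I_j|\lesssim S_j$.

### B.2 Supporting Lemmas

**Lemma B.1 (Concentration).** *Condition on everything before a call of `Evaluate`, and let $a$ be a probe with $t$ requested pulls. Then $\xi=\hat f(a)-f(a)$ has mean zero, and $\mathbb Ee^{u\xi}\le e^{u^2/(4t)}$ for all real $u$. If $w>0$ and $tw^2\ge L\ge1$, then*
$$\mathbb P(\xi>w)\le e^{-L},\qquad\mathbb P(\xi<-w)\le e^{-L},\qquad\mathbb E(\xi-w)_+\le we^{-L}.$$

**Proof.** We use two facts from Hoeffding (1963). A centered sum of $i$ independent $[0,1]$-valued variables has moment generating function at most $e^{iu^2/8}$. By his Theorem 4, the same holds for a sample of size $i$ drawn without replacement from numbers in $[0,1]$.

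If $a$ occurs $i$ times in a block, it is played by a uniformly random set of $i$ clients. Apply the first fact to the noise given this set, and the second to the numbers $f_1(a),\dots,f_M(a)$. The reward sum of the block, minus $if(a)$, then has mean zero and moment generating function at most $e^{iu^2/4}$, conditionally on earlier blocks.

Multiplying over blocks proves the first claim. Chernoff's bound gives $\mathbb P(\pm\xi>x)\le e^{-tx^2}$. Finally, $\int_w^\infty e^{-tx^2}dx\le e^{-tw^2}/(2tw)\le we^{-L}$. $\square$

The errors of different probes may be dependent. No argument below needs them to be independent.

**Lemma B.2 (Selection).** *Let $\mathcal B\neq\emptyset$, let $0<w<1$, and let $L\ge16$ be an integer. Conditionally on the past, `Select`$(\mathcal B,w,L)$ has the following properties.*

*(a) With probability at least $1-6e^{-L/2}$, its output $y$ satisfies $f(y)\ge\max_{\mathcal B}f-w$.*

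*(b) The expected regret of its non-filler pulls is $\lesssim Lw^{-2}\sum_{a\in\mathcal B}(\Delta(a)+w)$.*

*(c) Iteration $r\ge2$ takes place only if $q_r^2<|\mathcal B|$.*

**Proof.** Part (c) follows from $|\mathcal B_r|=\lceil|\mathcal B|/q_r^2\rceil$. Put $w_r=2^{-r-1}w$. Then
$$t_rw_r^2\ge2q_r,\qquad\sum_{r\ge1}2w_r=w,\qquad|\mathcal B_r|/|\mathcal B_{r+1}|\le q_{r+1}^2=4^{q_r}.$$

(a) Let $a^*$ maximize $f$ on $\mathcal B_r$. Suppose that $\xi(a^*)\ge-w_r$ and that fewer than $|\mathcal B_{r+1}|$ probes have $\xi>w_r$. Either $a^*$ is kept, or some kept probe has $\xi\le w_r$ and empirical mean at least $\hat f(a^*)$. In both cases the best value drops by at most $2w_r$.

By Lemma B.1 and Markov's inequality, the supposition fails with probability at most $(1+4^{q_r})e^{-2q_r}\le2e^{-q_r/2}$. The $q_r$ are distinct integers, all at least $L$, so these probabilities sum to at most $6e^{-L/2}$.

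(b) Let $\bar\Delta_r$ be the average gap on $\mathcal B_r$. In iteration $r$, let $\bar\xi$ and $\bar\xi'$ be the average errors on $\mathcal B_r$ and $\mathcal B_{r+1}$. Keeping the best empirical means cannot lower their average, so
$$\bar\Delta_{r+1}\le\bar\Delta_r+\bar\xi'-\bar\xi.$$
Conditionally on the earlier iterations, $\mathbb E\bar\xi=0$. For $u>0$, Jensen's inequality gives
$$e^{u\mathbb E\bar\xi'}\le\frac1{|\mathcal B_{r+1}|}\sum_{a\in\mathcal B_r}\mathbb Ee^{u\xi(a)}\le4^{q_r}e^{u^2/(4t_r)}.$$
Optimizing $u$ yields $\mathbb E\bar\xi'\le\sqrt{q_r(\log4)/t_r}\le w_r$. Hence $\mathbb E\bar\Delta_r\le\bar\Delta_1+w$ for every $r$.

The numbers of pulls are deterministic. If iteration $r\ge2$ takes place, then $|\mathcal B_r|\le2|\mathcal B|/q_r^2$. The total number of pulls is therefore
$$\lesssim|\mathcal B|w^{-2}\Big(L+\sum_{r\ge2}4^r/q_r\Big)\lesssim|\mathcal B|Lw^{-2}.$$
Multiplying by $\bar\Delta_1+w$ proves (b). $\square$

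**Lemma B.3 (Good events).** *Let $E_j$ be the event that all of the following hold. Conditions 2–4 are vacuous if $\mathcal A_{j,0}=\emptyset$.*

1. *For every $h\in I_j$, one of the first $L_j$ probes of $v_h^*$ is safe. Moreover, at most $3CL_j\rho^{-dh}$ probes $(v,i)$ with $v\in\mathcal P_h$ and $i\le L_j$ have gap at most $3\nu\rho^h$.*
2. *$f(y_j)\ge\max_{\mathcal A_{j,0}}f-w_{j,0}$ and $|\xi_j(y_j)|\le w_{j,0}$.*
3. *For every $s$, each tested safe probe $a\in\mathcal A_{j,s}$ has $\xi_j(a)\ge-w_{j,s}$.*
4. *At most $e^{-L_j/2}|\mathcal A_{j,0}|$ probes of $\mathcal A_{j,0}$ have $\xi_j>w_{j,0}$.*

*Then $\mathbb P(E_j^c)\lesssim G_j^{-1}$.*

**Proof.** Fix $h\in I_j$. By Assumption 1, a safe probe is missing with probability at most $e^{-pL_j}$. The count in condition 1 is a sum of independent Bernoulli variables. By Assumption 2 its mean is at most $\mu=CL_j\rho^{-dh}$, so it exceeds $3\mu$ with probability at most $e^{(e-1)\mu-3\mu}\le e^{-L_j}$.

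The probe $y_j$ is fixed before Step 4, so condition 2 fails with probability at most $6e^{-L_j/2}+2e^{-L_j}$. Each pool has at most $L_j$ safe probes, so condition 3 fails with probability at most $\sum_{s\ge0}L_je^{-(s+1)L_j}$. By Markov's inequality, condition 4 fails with probability at most $e^{-L_j/2}$.

The total is $\lesssim L_je^{-pL_j/2}\lesssim G_j^{-1}$, by (4). $\square$

**Lemma B.4 (Progress).** *Let $1\le j\le J$. On $E_1\cap\dots\cap E_j$, if $\rho^{h_{j-1}}>\varepsilon$, then:*

*(i) $\rho^{h_j}\le A\varepsilon G_j^{2/3}$;*

*(ii) $\theta_j\le f^*$, no safe probe has been discarded, and $v_{h_j}^*\in\mathcal K_j$;*

*(iii) $|\mathcal K_j|\le6CL_j\rho^{-dh_j}$;*

*(iv) $\theta_j\ge f^*-\nu\rho^{h_j}-3w_{j,0}$.*

**Proof.** Statements (i)–(iii) hold for index $0$. Depths are nondecreasing, so by induction we may assume them for $j-1$.

*Proof of (i).* Put $x=\rho^{h_{j-1}}/\varepsilon$, so that $1<x\le AG_{j-1}^{2/3}$. If $s_j=S_j$, then $x\rho^{s_j}\le AG_{j-1}^{2/3}/G_j\le A$ by (3).

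Otherwise $s_j+1$ violates the inequality in Step 1. Using (iii) for $j-1$ and $n\varepsilon^{d+2}\ge1$,
$$\rho^{\kappa(s_j+1)}<\frac{G_j|\mathcal K_{j-1}|\rho^{-2h_{j-1}}}{n}\le6CL_{j-1}G_jx^{-(d+2)}\le c_1G_{j-1}^{7/6}x^{-2}.$$
It follows that
$$x\rho^{s_j}\le(c_1\rho^{-\kappa})^{1/\kappa}x^{1-2/\kappa}G_{j-1}^{7/(6\kappa)}\le AG_{j-1}^{\frac23-\frac1{6\kappa}}=AG_j^{2/3}.$$
This proves (i). Since also $\rho^{h_j}>\varepsilon\rho^{S_j}$, we have $h_j\in I_j$.

*Proof of (ii) and (iv).* Write $w=w_{j,0}$. By condition 1 and (ii) for $j-1$, the pool $\mathcal A_{j,0}$ contains a safe probe. Condition 2 then gives
$$f^*-\nu\rho^{h_j}-3w\le\hat f_j(y_j)-w\le f^*.$$
This proves (iv) and $\theta_j\le f^*$. By condition 3, the left side of (2) is at least $f^*$ for every tested safe probe. So none is discarded, and $v^*_{h_j}\in\mathcal K_j$.

*Proof of (iii).* By (2) and (iv), a surviving $a\in\mathcal A_{j,0}$ with $\xi_j(a)\le w$ satisfies
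$$\Delta(a)\le2\nu\rho^{h_j}+5w\le3\nu\rho^{h_j}.$$
By condition 1 there are at most $3CL_j\rho^{-dh_j}$ such probes. By condition 4, the number of other survivors is at most
$$e^{-L_j/2}L_jk^{S_j}\cdot6CL_{j-1}\rho^{-dh_{j-1}}\le3CL_j\rho^{-dh_j}.$$
Here we used $k^{S_j}\le e^{L_j/8}$ and $2L_{j-1}\le8L_j\le e^{3L_j/8}$, valid since $L_j\ge16$. Each node of $\mathcal K_j$ has a surviving probe, so (iii) follows. $\square$

The last few events $E_j$ may fail with constant probability. The next lemma shows that this is harmless, because a failure does not undo the accuracy already reached.

**Lemma B.5 (Expected accuracy).** *For $0\le j\le J$,*
$$\mathbb EY_j\lesssim\varepsilon G_j^{2/3}\qquad\text{and}\qquad\mathbb E\Delta(z_j)\lesssim\varepsilon G_j^{2/3}.$$

**Proof.** We first show that $Y_j\lesssim\varepsilon G_j^{2/3}$ on $E_1\cap\dots\cap E_j$. For $j=0$ this follows from $Y_0\le2$. If $\rho^{h_{j-1}}>\varepsilon$, use parts (i) and (iv) of Lemma B.4. Otherwise let $i$ be the first index with $\rho^{h_i}\le\varepsilon$, so that $1\le i<j$. Part (iv) at index $i$ gives $Y_j\le Y_i\lesssim\varepsilon$.

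If $E_i$ is the first event to fail and $i\le j$, then $Y_j\le Y_{i-1}\lesssim\varepsilon G_i^{3/4}$ by (3). Lemma B.3 and (4) now give
$$\mathbb EY_j\lesssim\varepsilon G_j^{2/3}+\varepsilon\sum_{i\le j}G_i^{-1/4}\lesssim\varepsilon G_j^{2/3}.$$

For the second bound, either $\theta_j=0\le f(z_j)$, or for some $i\le j$ the arm $z_j$ is that of $y_i$ and $\theta_j=\hat f_i(y_i)-w_{i,0}$. In both cases
$$\Delta(z_j)\le Y_j+\sum_{i\le j}\big(\xi_i(y_i)-w_{i,0}\big)_+,$$
where phases without a test contribute zero. By Lemma B.1, the $i$-th term has expectation at most $e^{-L_i}\mathbb EY_i\lesssim\varepsilon G_i^{-1}$. These terms sum to $\lesssim\varepsilon$. $\square$

**Lemma B.6 (Look-ahead).** *For $1\le j\le J$, the quantity*
$$W_j=\rho^{-2h_j}\sum_{s\ge0}(s+1)\beta^{-2s}\sum_{a\in\mathcal A_{j,s}}\Delta(a)$$
*satisfies $\mathbb EW_j\lesssim L_jn_j\,\mathbb EY_{j-1}$.*

**Proof.** For $a\in\mathcal A_{j-1,u}$ tested in phase $j-1$, put $o(a)=(\xi_{j-1}(a)-w_{j-1,u})_+$. Put $o(a)=0$ in all other cases, including $j=1$. We claim that on every run
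$$\Delta(a)\le(\nu+3)\beta^{s+s_j}Y_{j-1}+o(a)\qquad\text{for }a\in\mathcal A_{j,s}.\tag{6}$$

For $j=1$ this holds because $Y_0\ge1$. For $j\ge2$, put $u=s+s_j$. Since $L_j\le L_{j-1}$ and the nodes of $\mathcal K_{j-1}$ descend from $\mathcal K_{j-2}$, we have $\mathcal A_{j,s}\subseteq\mathcal A_{j-1,u}$. If $\mathcal A_{j,s}$ is nonempty, then so is $\mathcal K_{j-1}$, and phase $j-1$ reached Step 4.

If $w_{j-1,u}\ge1$, then $\Delta(a)\le w_{j-1,u}\le\beta^uY_{j-1}$. Otherwise $a$ was tested and survived, so
$$\Delta(a)\le f^*-\theta_{j-1}+\nu\rho^{h_{j-1}}+2w_{j-1,u}+o(a).$$
This proves (6).

By (5), the first term of (6) contributes to $W_j$ at most
$$(\nu+3)L_jn_jY_{j-1}\sum_{s\ge0}(s+1)(k/\beta)^s\lesssim L_jn_jY_{j-1}.$$

The step $s_j$ depends on the errors $o(a)$, so for the second term we first replace it by its deterministic bound $S_j$. The contribution is then at most
$$(\beta/\rho)^{2S_j}\rho^{-2h_{j-1}}\sum_{u\ge0}(u+1)\beta^{-2u}\sum_{a\in\mathcal A_{j-1,u}}o(a).$$
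Condition on the history before Step 4 of phase $j-1$. This fixes everything in the display except the $o(a)$. Lemma B.1 gives $\mathbb Eo(a)\le\rho^{h_{j-1}}\beta^ue^{-L_{j-1}}$. By (5) for phase $j-1$, the conditional expectation of the display is
$$\lesssim(\beta/\rho)^{2S_j}L_{j-1}e^{-L_{j-1}}\,n_{j-1}\rho^{h_{j-1}}\lesssim n_j\rho^{h_{j-1}}.$$
The last step uses $S_j\le S_{j-1}$ and $L_{j-1}=8kS_{j-1}^2$. Taking expectations and using $\rho^{h_{j-1}}\le Y_{j-1}$ completes the proof. $\square$

## C Main Proofs

### C.1 Proof of Theorem 3.1

Every call of `Evaluate` takes at least one step, and $R(T)\le MT$. We may therefore assume that $T$ exceeds a suitable constant.

**Communication rounds.** The number of rounds is at most one plus the number of calls of `Evaluate`. Put $\Lambda=1+\log(\log T/\log\Gamma)$. The definition of $J$ gives $J\lesssim\Lambda$.

On every run $h_j\le\sum_{i\le J}S_i\lesssim\log T$. Hence $|\mathcal A_{j,0}|\le L_jk^{h_j}\le T^{O(1)}$. Call phase $j$ *late* if $L_j<\log\log T$. Lemma B.2(c) gives deterministic bounds $r_j$ on the number of calls in phase $j$:

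- if the phase is not late, then $q_4$ exceeds any fixed power of $T$ for large $T$, and we can take $r_j=4$;
- if it is late, we can take $r_j\lesssim\log^*T$.

A late phase has $\lambda\log\Gamma\le\log G_j\lesssim\log\log T$. Since $\log G_j$ decreases geometrically, there are $O(\log\log\log T)$ late phases. If there is at least one, then $\log\Gamma\lesssim\log\log T$, which forces $\log\log T\lesssim\Lambda$. As $(\log^*T)\log\log\log T\lesssim\log\log T$, we conclude that $\sum_jr_j\lesssim\Lambda$.

**Regret of the requested pulls.** Step 4 pulls a tested probe at most $2(s+1)L_j/w_{j,s}^2$ times, so its regret is $\lesssim L_jW_j$. By Lemma B.2(b) and (5), the conditional expected regret of Step 3 is $\lesssim L_jW_j+L_j^2n_j\rho^{h_j}$.

By Lemma B.6, phase $j$ therefore contributes $\lesssim L_j^2n_j\mathbb EY_{j-1}$. Use $n_j\le1+n/G_j$, $Y_{j-1}\le2$, Lemma B.5, (3) and (4):
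$$\sum_{j=1}^JL_j^2n_j\,\mathbb EY_{j-1}\lesssim\sum_{j=1}^JL_j^2+n\varepsilon\sum_{j=1}^JL_j^2G_j^{-1/4}\lesssim\log^5T+n\varepsilon\lesssim n\varepsilon.$$
The last step holds because $n\varepsilon\ge\sqrt T$.

**Regret of the filler pulls.** Phase $j$ contributes at most $Mr_j\mathbb E\Delta(z_{j-1})$. There are $O(1)$ phases with $G_j\ge\sqrt T$, and none is late, so together they contribute $O(M)$.

In every other phase, $Mr_j\lesssim M\sqrt T\le n/G_j$. By Lemma B.5 and (3), its contribution is $\lesssim n\varepsilon G_j^{-1/4}$. These terms sum to $\lesssim n\varepsilon$.

**Regret after the last phase.** This is at most $n\,\mathbb E\Delta(z_J)\lesssim n\varepsilon G_J^{2/3}\le\Gamma n\varepsilon$.

Adding the three parts gives $\mathbb E[R(T)]\lesssim M+\Gamma n\varepsilon$. Finally, since $\Gamma\le T$,
$$\Gamma n\varepsilon\le\Gamma n^{\frac{d+1}{d+2}}+\Gamma n/T^2\le\Gamma n^{\frac{d+1}{d+2}}+M.\qquad\square$$

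### C.2 Proof of Theorem 3.2

The notation of this subsection is independent of the algorithm. Put
$$\varepsilon_0=n^{-1/(d+2)},\qquad b=\frac{(1-\rho)\min\{\nu,1\}}{20},\qquad N_h=\min\{k^h,100\lceil\rho^{-dh}\rceil\}.$$

**The instances.** Since $\rho^{-d}\le k$, we have $N_h\le N_{h+1}\le kN_h$ and $N_h\ge\rho^{-dh}$. Also $N_h\ge100$ for $h\ge7$. Choose a rooted subtree without leaves whose depth-$h$ level $\mathcal T_h$ has $N_h$ nodes. Let $e(x)\in\{0,1,\dots,\infty\}$ be the supremum of the depths of its nodes that contain $x$, and put
$$g(x)=\tfrac12-b\rho^{e(x)}.$$

Every local objective below has the form $g\pm\sum_h\sum_{v\in\mathcal T_h}c_vb\rho^h\mathbf 1_v$ with $c_v\in\{0,1\}$. Such a function takes values in $[\frac14,\frac34]$. It varies by at most $b\rho^h/(1-\rho)\le\nu\rho^h$ on each depth-$h$ node.

Every global objective has the form $g+\eta b\rho^h\mathbf 1_v$ with $v\in\mathcal T_h$ and $\eta\in[0,1]$. Its maximum is $\frac12+\eta b\rho^h$. So points outside $v$ have gap at least $\eta b\rho^h$, and every point has $\Delta(x)\ge b\rho^{e(x)}$.

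Let $i_0=\lceil\log_{1/\rho}(6\nu/b)\rceil$. If $\Delta(x)\le6\nu\rho^{h'}$, then $e(x)\ge h'-i_0$. At most $200k^{i_0}\rho^{-dh'}$ nodes of depth $h'$ contain such a point. All our instances thus lie in $\mathcal F$ when $C\ge C_0=200k^{i_0}$.

Suppose that two instances differ only on a node $v$, by at most $\delta$ for each client. Let $X_v(t)$ be the total number of pulls in $v$ up to step $t$. For means in $[\frac14,\frac34]$ at distance at most $\delta$, the Bernoulli divergence is at most $6\delta^2$. The chain rule and Pinsker's inequality bound the total variation distance between the two histories up to step $t$ by
$$\sqrt{3\delta^2\,\mathbb EX_v(t)},\tag{7}$$
with the expectation taken under either instance.

**Proof of (a).** Let $h\ge7$ be minimal with $\rho^h\le\varepsilon_0$, so that $\rho^h\ge\rho^7\varepsilon_0$. Give every client the objective $g+b\rho^h\mathbf 1_v$, with $v$ uniform in $\mathcal T_h$. Compare this with the instance in which every client has $g$. By (7) and Jensen's inequality, the expected fraction of pulls in $v$ is at most
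$$\frac1{N_h}+\sqrt{\frac{3b^2\rho^{2h}n}{N_h}}\le\frac1{100}+\sqrt3\,b<\frac12.$$
Some $v$ therefore gives regret at least $\frac12b\rho^7n\varepsilon_0$.

Now use the same construction with $h=7$. The actions of the first step are independent of $v$, so for some $v$ that step alone costs at least $\frac12b\rho^7M$. The larger of the two bounds proves (a).

**Proof of (b).** By enlarging $c'$, we may assume that $T$ is large.

*Time windows.* Put $\gamma_1=T^{1/(2d+4)}$ and $\gamma_{j+1}=\gamma_j^{1/(d+4)}$. Let $Q$ be the number of $j\ge1$ with $\gamma_{j+1}\ge100\Gamma/(b\rho)$. Then
$$Q\ge\frac1{\log(d+4)}\log\frac{\log T}{\log\Gamma}-O(1).\tag{8}$$
Let $t_j=\lfloor T\gamma_j^{-(d+2)}\rfloor$. For $j\le Q$, let $h_j$ be minimal with $\rho^{h_j}\le\varepsilon_0\gamma_j$, and put $\delta_j=b\rho^{h_j}$.

For large $T$ we have $h_1\ge7$. For $j\le Q$ we have $\gamma_j/\gamma_{j+1}\ge2/\rho$ and $T\gamma_{j+1}^{-(d+2)}\ge\sqrt T$. Hence the $h_j$ are strictly increasing, and
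$$\frac{\delta_j^2Mt_j}{N_{h_j}}\le b^2,\qquad t_{j+1}-t_j\ge\tfrac14T\gamma_{j+1}^{-(d+2)},\qquad\delta_j\ge b\rho\varepsilon_0\gamma_j.\tag{9}$$
Window $j$ consists of the steps $t_j+1,\dots,t_{j+1}$.

*Perturbations that cancel.* Take disjoint groups $U$ and $V$ of $\lfloor M/2\rfloor$ clients each. For independent fair bits $Z_v$, put
$$\phi=\sum_{j\le Q}\sum_{v\in\mathcal T_{h_j}}\delta_jZ_v\mathbf 1_v.$$
Give $g+\phi$ to the clients of $U$, give $g-\phi$ to those of $V$, and give $g$ to the remaining client, if there is one. The global objective is $g$. Call this the *random null instance*.

Let $\alpha_j$ be the probability, under this instance, that a round is called at the end of some step in window $j$. We show that $\alpha_j\ge1/10$ for every $j\le Q$. Then some choice of the bits gives at least $Q/10$ expected rounds, and (8) proves (b).

*Changing one bit for one group.* Fix $j$, a node $v\in\mathcal T_{h_j}$, and all bits other than $Z_v$. Let $\mathbb P_{zz'}$ be the law of the run when $U$ uses $Z_v=z$ and $V$ uses $Z_v=z'$. The laws $\mathbb P_{00}$ and $\mathbb P_{11}$ come from null instances. Under $\mathbb P_{10}$, every point outside $v$ has gap at least $\delta_j\lfloor M/2\rfloor/M\ge\delta_j/3$.

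Split the system into two sides: the group $U$, and everyone else, including the server. Let $F_v$ be the event that no round is called in window $j$ and that each side places at most half of its pulls of this window in $v$.

Let $\mathcal H$ contain all random seeds of the algorithm and the full history through step $t_j$, including any round at its end. Given $\mathcal H$, run each side through the window as if the other side never called a round. The event $F_v$ occurs exactly when both isolated runs make no call and place at most half of their pulls in $v$.

These two runs are conditionally independent, and each depends only on the objectives of its own side. Hence there are $[0,1]$-valued functions $\psi_z$ and $\chi_{z'}$ of $\mathcal H$ with
$$\mathbb P_{zz'}(F_v\mid\mathcal H)=\psi_z\chi_{z'}.$$
Note that $1-\psi_1\chi_0\le(1-\psi_1\chi_1)+(1-\psi_0\chi_0)$. Take expectations under $\mathbb P_{10}$, and change the law of $\mathcal H$ in each term using (7):
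$$\mathbb P_{10}(F_v^c)\le\sum_{z\in\{0,1\}}\Big(\mathbb P_{zz}(F_v^c)+\sqrt{3\delta_j^2\,\mathbb E_{zz}X_v(t_j)}\Big).$$

*Averaging.* Average over $v$ and the other bits. For every $v$, a fair $z$ together with the other bits is the random null instance. On any run, each side places more than half of its pulls in at most one node of $\mathcal T_{h_j}$, and $\sum_vX_v(t_j)\le Mt_j$. By Jensen's inequality and (9), the average of $\mathbb P_{10}(F_v^c)$ is at most
$$2\alpha_j+\frac4{100}+2\sqrt3\,b\le2\alpha_j+0.22.$$

Suppose that $\alpha_j<1/10$. Then $\mathbb P_{10}(F_v)\ge\frac12$ for some $v$ and some choice of the other bits. By (9), the expected regret on that instance is at least
$$\frac12\cdot\frac{M(t_{j+1}-t_j)}2\cdot\frac{\delta_j}3\ge\frac{b\rho}{48}\,\gamma_{j+1}^2\,n\varepsilon_0>\Gamma n^{\frac{d+1}{d+2}}.$$
This contradicts the hypothesis. Hence $\alpha_j\ge1/10$ for all $j\le Q$. $\square$
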